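# A Quantitative Fundamental Theorem of Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversary model of Galanti, Wolf and Hazan, the source and target concepts are chosen arbitrarily from one unknown subclass of a hypothesis class. Their fundamental theorem says that a binary class is transferable exactly when it is learnable. It does not say how much the source tasks help.

We answer this question with two combinatorial quantities: the VC dimension $v$ of the class, and the VC dimension $u$ of the differences between concepts that share a subclass. When $v$ is finite, the transfer VC dimension is $\Theta(u)$ and the optimal target sample size is $\Theta((u+\log(1/\delta))/\epsilon)$.

With only $k$ source tasks, $u$ is replaced by $u+v/(1+k\delta)$. For noisy target labels, we obtain the sample complexity up to universal constants for every $k$. For noiseless labels, our bounds for finite $k$ differ by a factor $\log(1/\epsilon)$ in the term involving $v$.

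## 1 Introduction

A representation trained on many tasks is useful to the extent that it saves examples on the next one. Galanti et al. (2016) model this with a *factory*. All tasks draw their input distributions from one distribution of distributions, and all their concepts belong to one unknown subclass, called a *bias*. In their face recognition illustration, a task is a person, and a bias is the set of recognizers built on one representation. In their adversary model the concepts are otherwise arbitrary, so the target need not be typical of the sources.

Their fundamental theorem (Theorem 3 there) states that PAC-transferability, finite transfer VC dimension and PAC-learnability are equivalent in binary classification. This leaves three questions open. The transfer VC dimension is defined through algorithms, and has no combinatorial description. Their bounds on the target sample size (Corollary 1 there) concern only two-step algorithms, and differ by a factor $1/\epsilon$. Finally, the number of source tasks is not quantified.

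We address all three through the *difference class*, which records where two concepts from a common bias can disagree. Its VC dimension is the part of the complexity that no amount of source data removes. The remaining part decays inversely with the number of source tasks.

Table 1: Summary of notations

| Symbol | Meaning |
|---|---|
| $\mathscr C$, $\mathcal H$, $K$ | the family of biases, its union, and the factory's bias |
| $k$, $m$, $n$ | the numbers of source tasks, examples per source, and target examples |
| $G\oplus G'$ | $\{g\oplus g':g\in G,\ g'\in G'\}$, with pointwise addition mod 2 |
| $g(o)$, $G(o)$ | the label vector of $g$ on a tuple $o$, and the set of these for $g\in G$ |
| $\Delta$, $\Delta^2$ | the difference class, and $\Delta\oplus\Delta$ |
| $u$, $v$ | $\mathrm{vc}(\Delta)$ and $\mathrm{vc}(\mathcal H)$ |
| $\epsilon_d(f)$ | the risk $\mathbb E_{(x,z)\sim d}\lvert f(x)-z\rvert$ of $f:\mathcal X\to[0,1]$ |

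## 2 Background

Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are universal. We make the usual measurability assumptions.

**VC classes** Let $G$ have VC dimension at most $w$. By Sauer (1972), for every $0<\lambda\le1$ the number of its patterns on $s$ points is at most
$$\sum_{i\le w}\binom si\le\lambda^{-w}(1+\lambda)^s\le\lambda^{-w}e^{\lambda s}.\tag{1}$$
We use four further facts.

- *Consistency.* For any task, a sample whose size depends only on $w,\epsilon,\delta$ ensures, with probability $1-\delta$, that all consistent members of $G$ have risk at most $\epsilon$ (Blumer et al., 1989).
- *Realizable learning.* Some algorithm learns $G$ from $O((w+\log(1/\delta))/\epsilon)$ examples (Hanneke, 2016).
- *Agnostic learning.* ERM has excess risk at most $\epsilon$, with probability $1-\delta$, given $O((w+\log(1/\delta))/\epsilon^2)$ examples (Anthony & Bartlett, 1999).
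- *Rademacher averages.* If $G\subset\{0,1\}^s$ and $\sigma$ is uniform on $\{\pm1\}^s$, then $\mathbb E\max_{g\in G}\langle\sigma,g\rangle\le C_0\sqrt{sw}$ for a universal $C_0$ (Devroye & Lugosi, 2001).

**Shifting** An *edge* of $W\subset\{0,1\}^s$ is a pair of members at Hamming distance one. Shifting in coordinate $i$ changes that coordinate from 1 to 0 in each member for which the result is not already in $W$. It preserves cardinality and inclusion. It never increases the VC dimension and never decreases the number of edges (Haussler, 1995).

## 3 Problem setup

Let $\mathscr C$ be a family of classes of functions $\mathcal X\to\{0,1\}$, and let $\mathcal H=\bigcup_{B\in\mathscr C}B$. The model requires the target concept to differ from the source concepts, so we assume that each bias has at least two members.

### 3.1 The adversary factory

**Definition 1** (Factory). *A factory fixes a bias $K\in\mathscr C$ and an arbitrary distribution $\mathcal D$ over distributions on $\mathcal X$. Both are unknown to the learner.*

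**Step 1** *For $i=1,\dots,k$, it draws $p_i\sim\mathcal D$ and selects $c_i\in K$. It then draws $m$ instances from $p_i$ and labels them by $c_i$.*

**Step 2** *It draws $p_t\sim\mathcal D$ and selects $c_t\in K\setminus\{c_1,\dots,c_k\}$. It then draws $n$ examples from the target task $d_t=(p_t,c_t)$.*

*Each selection may depend on everything drawn before it. In a* noisy *factory, $d_t$ is any distribution on $\mathcal X\times\{0,1\}$ with marginal $p_t$, selected together with $c_t$. The source labels remain noiseless.*

This includes concepts that are fixed in advance, and the lower bounds in Theorem 1 use only such concepts. Section 4.3 treats an adversary that sees all $k+1$ distributions before selecting any concept.

### 3.2 Transferability

An algorithm *succeeds* if its output classifier has risk at most $\epsilon_{d_t}(c_t)+\epsilon$. It may be randomized, and its output need not lie in $\mathcal H$.

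**Definition 2** (Target sample complexity). *Let $n_k(\epsilon,\delta)$ be the least $n$ such that, for some $m$, some algorithm succeeds with probability at least $1-\delta$ against every factory with $k$ sources. Define $\tilde n_k(\epsilon,\delta)$ likewise for noisy factories, and let $n_\infty=\inf_k n_k$.*

**Definition 3** (Transfer VC dimension). *Let $\mathrm{tvc}$ be the least $w$ with the following property. For all $\epsilon,\delta$, there are $k,m$ and an algorithm mapping the source data to a class $B$ with $\mathrm{vc}(B)\le w$, such that $\inf_{c\in B}\epsilon_{d_t}(c)\le\epsilon$ with probability at least $1-\delta$ against every factory.*

Such an algorithm is a *narrowing*. We do not require $B\in\mathscr C$. This agrees with the proof of the original theorem, which takes $B=\mathcal H$.

**Definition 4** (Difference class). *Let*
$$\Delta=\bigcup_{B\in\mathscr C}B\oplus B,\qquad u=\mathrm{vc}(\Delta),\qquad v=\mathrm{vc}(\mathcal H).$$

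## 4 Results in the adversary model

### 4.1 Transferability vs. learnability

**Theorem 1** (Quantitative fundamental theorem). *Let $0<\epsilon\le1/32$ and $0<\delta\le1/50$. If $v=\infty$, then $\mathrm{tvc}$ and all $n_k,\tilde n_k$ are infinite. If $v<\infty$ and $u\ge2$, the following hold.*

1. *With unrestricted source data,*
$$\frac u{84}\le\mathrm{tvc}\le10u,\qquad n_\infty(\epsilon,\delta)=\Theta\left(\frac{u+\log(1/\delta)}{\epsilon}\right).$$
2. *There are universal $C_1,C_2>0$ such that, for every $k\ge0$,*
$$\frac{C_1}{\epsilon}\left(u+\frac{v}{1+k\delta}+\log\frac1\delta\right)\le n_k(\epsilon,\delta)\le\frac{C_2}{\epsilon}\left(u+\frac{v\log(1/\epsilon)}{1+k\delta}+\log\frac1\delta\right).$$
3. *For every $k\ge0$,*
$$\tilde n_k(\epsilon,\delta)=\Theta\left(\frac1{\epsilon^2}\left(u+\frac{v}{1+k\delta}+\log\frac1\delta\right)\right).$$

*The upper bounds in parts 2 and 3 are attained with $m\le n$. The lower bounds hold for every $m$.*

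The upper bounds do not need $u\ge2$, so the theorem contains the original equivalence. The lower bounds need some such condition. If every bias is $\{c,1-c\}$, then $u=1$ and the sources alone suffice to learn the target.

A *2-step program* narrows using the source data, and then runs a learner for the narrowed class on the target data.

**Corollary 1.** *If $v<\infty$ and $u\ge2$, the optimal target sample size of 2-step programs is $\Theta((\mathrm{tvc}+\log(1/\delta))/\epsilon)$. They are optimal among all transfer algorithms up to a constant factor.*

*Proof.* The lower bound follows from part 1. For the upper bound, let $n$ be the sample size of Hanneke's learner for parameters $(\mathrm{tvc},\epsilon/2,\delta/3)$. Narrow so that, with probability $1-\delta/3$, some $c\in B$ has risk at most $\min\{\epsilon/2,\delta/(3n)\}$. Except with probability $\delta/3$, the concepts $c$ and $c_t$ agree on the target sample. On a sample labeled by $c$, the learner's output is within $\epsilon/2$ of $c$ with probability $1-\delta/3$. □

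### 4.2 Trivial and non-trivial transfer

By Theorem 1, the best possible saving in target examples is a factor of order
$$\frac{v+\log(1/\delta)}{u+\log(1/\delta)}.$$

The saving can be arbitrarily large. If the biases are the Hamming balls of radius $r$ on a finite domain of size at least $2r$, then $u=2r$ and $v=|\mathcal X|$.

Small biases do not guarantee a saving. Suppose that $0\in\mathcal H$ and the biases are the pairs $\{0,c\}$ with $0\ne c\in\mathcal H$. Each has VC dimension one, yet $u=v$.

### 4.3 An adversary that sees the target distribution

Call a factory *clairvoyant* if it fixes $K$ and $\mathcal D$, draws $p_1,\dots,p_k,p_t$, and then selects all the concepts.

**Theorem 2.** *The formula for $n_\infty$ in Theorem 1 also holds against clairvoyant factories. The upper bound for finite $k$ does not. For integers $b\ge r\ge2$, there is a family with $u=2r$ and $v=b^4+1$ that requires more than $b/2$ target examples whenever $k\le b^{2r}/2$, at $\epsilon=1/32$ and $\delta=1/50$.*

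## 5 Deep transfer learning

### 5.1 Shared weights

Consider sign networks with edge set $E=I\cup J$. A bias fixes the weights on $I$ and leaves those on $J$ free.

**Corollary 2.** *If $J$ contains all edges entering the output neuron, then $u\ge v$. For $v\ge2$, transfer therefore saves at most a constant factor in the adversary model.*

*Proof.* Zero output weights give the same constant concept in every bias. Thus $\Delta$ contains $\mathcal H$ or its pointwise complement. □

Other ways of sharing do help. Let the output be $h_1(x)\oplus h_2(x)$, where $h_1$ is a shared network with edges $I$ and $h_2$ is a specific network with edges $J$. The shared network cancels in every difference. The standard VC bound for sign networks (Anthony & Bartlett, 1999) and Equation 1 give $u=O(|J|\log|J|)$ and $v=O(|E|\log|E|)$.

### 5.2 Tradeoffs

**Tradeoff between $k$ and $n$** By part 3, the noisy sample complexity reaches its limiting order exactly when $1+k\delta=\Omega(v/(u+\log(1/\delta)))$. The factor $\delta$ arises because rare input distributions can be missed by every source.

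**Tradeoff between $k$ and $m$** Larger source samples cannot replace source tasks. In part 3, unlimited $m$ improves on $m=n$ by at most a constant factor.

## 6 Related Work

The closest results are Theorem 3 and Corollary 1 of Galanti et al. (2016). We know of no later quantitative characterization for their adversary model.

Baxter (2000) draws entire tasks i.i.d. In that model, Aliakbarpour et al. (2024) characterize multitask learning and give reductions to and from metalearning. Alon et al. (2024) study the rates of ERM for finite families of biases. Alquier et al. (2017) bound the average regret over an arbitrary sequence of tasks. These results do not control a single target whose concept is adversarial. Hanneke & Kpotufe (2022) study adaptation among sources that share an optimal classifier.

Ben-David & Schuller (2003) relate tasks by a known family of transformations. Ben-David et al. (2010) use $\mathcal H\oplus\mathcal H$ to compare input distributions. Our class $\Delta$ takes differences only within a bias.

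Several proof ideas come from earlier work.

- The combinatorial core of Lemma 1 is an explicit variant of Lemma 3.6 of Kerr & Li (2007), and uses the counting method of Mendelson & Vershynin (2003).
- Lemma 2 is the standard lower-bound argument (Ehrenfeucht et al., 1989; Anthony & Bartlett, 1999).
- Lemma 3 is the conversion of Aden-Ali et al. (2023), with a data-dependent loss bound. Agnostic versions are due to Dughmi et al. (2025) and Mathiasen et al. (2026). The latter also use the threshold selection of Appendix B.5.
- The within-task predictors build on Haussler et al. (1994) and Cover (1965).
- The potential in Lemma 4 is in the spirit of the relaxations of Rakhlin et al. (2012). Here it telescopes across tasks, and it controls a target that is not exchangeable with the labeled sources.

## 7 Conclusions

In the adversary model, $\mathrm{vc}(\mathcal H)$ decides whether transfer is possible and governs the number of source tasks, while $\mathrm{vc}(\Delta)$ determines the final cost of the target. One gap remains. We do not know whether the factor $\log(1/\epsilon)$ in part 2 of Theorem 1 is necessary. We make no claim of computational efficiency.

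## A Proofs of the lower bounds in Theorem 1

We first show that one labeling of the sources can hide many targets.

**Lemma 1.** *Suppose that $\Delta$ shatters $s\ge2$ points. Then there are an integer $b\ge s/84$, distinct points $x_0,\dots,x_b$ and $y\in\{0,1\}^{b+1}$ with the following property. For every $z\in\{0,1\}^b$, some bias contains one concept with pattern $y$ and another with pattern $(1-y_0,z)$ on these points.*

*Proof.* Call an element of $\{0,1\}^2$ a letter, and call it even or odd according to the sum of its bits. For finite $S$ and $Q\subset(\{0,1\}^2)^S$, let $\mathrm{par}(Q)$ count the distinct parity vectors of the members of $Q$.

A *box* is a set $U\subset S$ together with one even and one odd letter for each $x\in U$. The set $Q$ contains the box if all $2^{|U|}$ resulting words occur in the restriction of $Q$ to $U$. Let $\mathrm{box}(Q)$ count these boxes, including the empty box when $Q\neq\emptyset$. We claim that
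$$\mathrm{box}(Q)\ge0.92^{|S|}\sqrt{\mathrm{par}(Q)}.\tag{2}$$

This is clear if $S$ or $Q$ is empty, and we induct on $|S|$. Fix $x\in S$. Let $Q_a$ consist of the members having letter $a$ at $x$, with that coordinate deleted. According to their value at $x$, the parity vectors split into proportions $1-\rho$ and $\rho\le1/2$.

If $\rho\le0.15$, apply the induction hypothesis to the union of the two sets $Q_a$ of the majority parity, and use $\sqrt{0.85}>0.92$.

Otherwise, choose letters $a,a'$ of opposite parity with $\mathrm{par}(Q_a)\ge(1-\rho)\mathrm{par}(Q)/2$ and $\mathrm{par}(Q_{a'})\ge\rho\,\mathrm{par}(Q)/2$. A box contained in either set is contained in $Q$. A box contained in both also extends to $x$. Hence $\mathrm{box}(Q)\ge\mathrm{box}(Q_a)+\mathrm{box}(Q_{a'})$. Since $\sqrt{(1-\rho)/2}+\sqrt{\rho/2}>0.92$ on $[0.15,0.5]$, Equation 2 follows.

Now let $S$ be the shattered set. Let $Q$ consist of the words $(c(x),c'(x))_{x\in S}$ with $c,c'$ in a common bias. Then $\mathrm{par}(Q)=2^s$, so $\mathrm{box}(Q)\ge1.3^s$. If the largest box has size $w$, then
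$$1.3^s\le\sum_{i\le w}\binom si4^i\le80^w\,1.05^s,$$
so $w\ge s/21$.

An even and an odd letter differ in exactly one bit. After exchanging $c$ and $c'$ if necessary, it is the first bit on a subset $U$ of this box with $|U|\ge s/42$. On $U$, the concept $c$ can therefore take every pattern while $c'$ keeps a fixed pattern $y$. If $|U|\ge2$, take $b=|U|-1\ge s/84$.

Otherwise $s\le42$, and $b=1$ suffices. Take $x_0,x_1\in S$. Some bias contains a pair whose patterns on these points differ by $(1,1)$, and some bias contains a pair whose patterns differ by $(1,0)$. The second pair consists of both patterns with a certain value at $x_1$, so it shares a pattern $y$ with the first pair. The two partners of $y$ are as required. □

Let $\alpha=16\epsilon\le1/2$. Set $\kappa=1$ in the noiseless case and $\kappa=2$ in the noisy case. Define the *hard task* on $x_0,\dots,x_b$ with parameter $z\in\{0,1\}^b$ as follows.

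- If $\kappa=1$, each $x_i$ with $i\ge1$ has mass $\alpha/b$ and label $z_i$. The remaining mass is on $x_0$, whose label is fixed.
- If $\kappa=2$, each $x_i$ with $i\ge1$ has mass $1/b$, and its label equals $z_i$ with probability $(1+\alpha)/2$.

**Lemma 2.** *Let $z$ be uniform. Suppose a learner receives $n$ examples of the hard task, together with data independent of $z$. If $n\le b/(6\alpha^\kappa)$, its risk exceeds the Bayes risk by more than $\epsilon$ with probability at least $1/16$. If $b=1$, this probability is at least $\frac14e^{-3\alpha^\kappa n}$ for every $n$.*

*Proof.* For each $i\ge 1$, the output differs from $z_i$ at $x_i$ with probability at least $\frac14e^{-3\alpha^\kappa n/b}$. For $\kappa=1$, this holds because $x_i$ is unseen with probability $(1-\alpha/b)^n\ge e^{-2\alpha n/b}$. For $\kappa=2$, fix the other coordinates of $z$. The two laws of the sample have divergence
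$$\mathrm{KL}=\frac nb\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2n}b.$$
Every test between them has average error at least $\frac14e^{-\mathrm{KL}}$ by the Bretagnolle–Huber inequality (Tsybakov, 2009).

Let $F$ be the fraction of wrong coordinates. The excess risk is at least $\alpha F$, which gives the claim for $b=1$. If $n\le b/(6\alpha^\kappa)$, then $\mathbb EF\ge1/8$, so $\mathbb P[F>1/16]\ge1/16$. □

Below we choose a factory at random. By averaging, some fixed factory is at least as hard.

**The terms $u$ and $\log(1/\delta)$.** Apply Lemma 1 with $s=u$, or with arbitrarily large $s$ if $u=\infty$. Draw $z$ uniformly and use the corresponding bias. All sources use its concept with pattern $y$, and the target uses its concept with pattern $(1-y_0,z)$. Concentrate $\mathcal D$ on the marginal of the hard task.

The source data are independent of $z$, so Lemma 2 gives $n=\Omega(u/\epsilon^\kappa)$. Using only $x_0,x_1$ gives $n\ge\log(1/(4\delta))/(3\alpha^\kappa)$.

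For $\mathrm{tvc}$, use the uniform marginal on $x_1,\dots,x_b$, accuracy below $1/b$, and failure probability below $2^{-b}$. The law of the narrowed class does not depend on $z$, and the class contains each fixed pattern $z$ except with probability below $2^{-b}$. With positive probability it contains them all. Thus $\mathrm{tvc}\ge b\ge u/84$.

**The term $v/(1+k\delta)$.** Suppose that $\mathcal H$ shatters a set of finite size
$$s\ge\max\{10u,\ 880(1+k\delta)\}.$$
For each pattern on this set, choose a concept $c$ realizing it and a partner $c'\ne c$ in a common bias. There are at most $\sum_{i\le s/10}\binom si\le2^{0.47s}$ patterns of $c\oplus c'$. Hence at least $2^{0.53s}$ of the chosen concepts have the same difference pattern $g$.

By Sauer's lemma, these concepts shatter a subset $U$ with $|U|>s/10$. On $U$, each has partner $c\oplus g$. Fix $x_0\in U$ and let
$$N=\lfloor16e(k+1)\delta\rfloor+1.$$
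Since $\delta\le1/50$, we have $N\le k+1$ and $N\le44(1+k\delta)$. Since $|U|-1\ge s/20\ge N$, the set $U\setminus\{x_0\}$ contains $N$ disjoint blocks of a common size $b\ge s/(40N)$.

Let $\mathcal D$ give probability $1/(k+1)$ to the hard marginal of each block, and the remaining probability to the point mass at $x_0$. Choose $c_t$ among the above concepts with $c_t(x_0)=0$ and uniform labels on the rest of $U$. Every source uses its partner. In the noisy case, add the noise of the hard task to the target labels.

The target selects a block selected by no source with probability
$$\frac N{k+1}\left(1-\frac1{k+1}\right)^k\ge\frac N{e(k+1)}>16\delta.$$
Given such a selection of marginals, the source data are independent of the labels on the target block. By Lemma 2, we need $n>b/(6\alpha^\kappa)$, so $n=\Omega(s/((1+k\delta)\epsilon^\kappa))$.

For finite $v$, take $s=v$. If $v$ is too small for this choice, then $v/(1+k\delta)=O(u)$ and the earlier bound applies. The maximum of the three lower bounds is at least a third of their sum.

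If $v=\infty$, one of the two constructions applies with arbitrarily large $s$, so all $n_k$ and $\tilde n_k$ are infinite. So is $\mathrm{tvc}$, since otherwise the algorithm in Corollary 1 would make some $n_k$ finite. □

## B Proofs of the upper bounds in Theorem 1

Assume $v<\infty$. For $\ell\le m$, let $o_i$ be the first $\ell$ instances of source $i$, and let $y_i=c_i(o_i)$. Whatever the adversary does, the tuples $o_i$ are i.i.d. with law $\mu_\ell=\int p^\ell\,d\mathcal D(p)$.

### B.1 Narrowing

If $\Delta^2$ shatters $s$ points, Equation 1 with $\lambda=1/8$ gives $2^s\le8^{2u}(9/8)^{2s}$. Hence $\mathrm{vc}(\Delta^2)\le10u$. The same calculation shows that $u\le10v<\infty$.

Take $\ell=m$. Select any $h\in\mathcal H$ with $h(o_i)\in y_i\oplus\Delta(o_i)$ for all $i$. Every member of $K$ qualifies. Output $B=h\oplus\Delta^2$, which has VC dimension at most $10u$.

Choose $m$ by the consistency fact with parameters $(10u,\epsilon,\delta/3)$. For $h'\in\mathcal H$, let
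$$E_{h'}=\{o\in\mathcal X^m:h'(o)\notin(K\oplus\Delta)(o)\}.$$
These sets have at most $(sm+1)^v$ traces on $s$ tuples, so their VC dimension is bounded in terms of $v$ and $m$. No $o_i$ lies in $E_h$. By the consistency fact, a sufficiently large $k$ ensures that $\mu_m(E_h)\le\delta/3$ with probability $1-\delta/3$.

Draw an auxiliary tuple $o\sim p_t^m$. It has law $\mu_m$ and is independent of the sources, so $o\notin E_h$ with probability at least $1-2\delta/3$. In that case $c_t(o)\in B(o)$. Apply the consistency fact to $B$, conditionally on the sources and the target task. With total probability at least $1-\delta$, some member of $B$ has risk at most $\epsilon$. Thus $\mathrm{tvc}\le10u$.

It remains to prove parts 2 and 3, because the bound on $n_\infty$ follows from part 2 with large $k$. If $k\delta\le1$, ignore the sources and apply the learning facts of Section 2. From now on, assume $k\delta>1$.

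### B.2 From leave-one-out rules to classifiers

A *rule of length $\ell$* receives $o\in\mathcal X^\ell$, an index $i$, and the labels at all other indices. It predicts $q_i\in[0,1]$. Its *loss* on $(o,z)$ is $\sum_i|q_i-z_i|$. Fix an integer $\nu$. Sums over $\ell$ run from $\nu+1$ to $2\nu$.

**Lemma 3.** *Fix a rule of each length $\ell$, and draw $2\nu$ i.i.d. examples from $d$. Let $R_\ell$ be the largest loss on a reordering of the first $\ell$ examples. One can compute $f:\mathcal X\to[0,1]$ such that, for each $0<\theta\le1$, with probability at least $1-\delta/2$,*
$$\left(1-\frac\theta2\right)\epsilon_d(f)\le\frac{1+\theta}\nu\sum_\ell\frac{R_\ell}\ell+\frac{2\log(4/\delta)}{\theta\nu}.$$

*Proof.* Average each rule over all reorderings. The resulting rule commutes with reordering and has loss at most $R_\ell$. Let $f_\ell(x)$ be its last prediction when the first $\ell-1$ examples are followed by $x$. Put $f=\nu^{-1}\sum_\ell f_\ell$ and $M_\ell=|f_\ell(x_\ell)-z_\ell|$.

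Given the first $\ell-1$ examples, $M_\ell$ has mean $\epsilon_d(f_\ell)$. Given instead the multiset of the first $\ell$ examples and all later examples, it has mean at most $R_\ell/\ell$. This second conditioning determines $R_\ell$, as well as $M_{\ell'}$ and $R_{\ell'}$ for all $\ell'>\ell$.

For $M\in[0,1]$, we have $\mathbb Ee^{-\theta M}\le e^{-\theta(1-\theta/2)\mathbb EM}$ and $\mathbb Ee^{\theta M}\le e^{\theta(1+\theta)\mathbb EM}$. Iterated conditioning, forward and backward respectively, shows that
$$\exp\Big(\theta\sum_\ell\big[(1-\theta/2)\epsilon_d(f_\ell)-M_\ell\big]\Big),\qquad\exp\Big(\theta\sum_\ell\big[M_\ell-(1+\theta)R_\ell/\ell\big]\Big)$$
both have expectation at most one. Apply Markov's inequality to each at level $4/\delta$, and add the logarithms. □

We take $m=2\nu$. We apply Lemma 3 conditionally on the sources, the target task, and the learner's random choices.

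### B.3 A potential across the source tasks

Fix $\ell$. A *weight* assigns a number $\omega_A(G)\ge0$ to each $A\subset\{1,\dots,k\}$ and $G\subset\mathcal H$. It is a function of the tuples $(o_i)_{i\in A}$, is unchanged by reordering within a tuple, and is nondecreasing in $G$. We also require
$$\omega_A(\emptyset)=0,\qquad\omega_\emptyset(G)=1\ \text{ for }G\ne\emptyset,\qquad\omega_A(\mathcal H)\le e^{a_0+a_1|A|}.$$
Set $\beta=\delta e^{-a_1}$ and $G_1=\mathcal H$. For $y\in\{0,1\}^\ell$, define
$$G_j[y]=\{h\in G_j:h(o_j)\in y\oplus\Delta(o_j)\},\qquad G_{j+1}=G_j[y_j],$$
$$Z_j(G)=\sum_{A\subset\{j,\dots,k\}}\beta^{|A|}\omega_A(G),\qquad\pi_j(y)=\log\frac{Z_j(G_j)}{Z_{j+1}(G_j[y])}\in[0,\infty].$$
Note that $K\subset G_j$ for all $j$. The function $\pi_j$ uses only $o_1,\dots,o_k$ and the labels $y_1,\dots,y_{j-1}$.

The learner draws $j^*$ uniformly from $\{1,\dots,k\}$. Given a tuple $o\in\mathcal X^\ell$, it puts $o$ in place of $o_{j^*}$. After this substitution, write $\pi=\pi_{j^*}$, $G=G_{j^*}$, $G[y]=G_{j^*}[y]$ and $Z=Z_{j^*}(G)$. By definition,
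$$\sum_{A\subset\{j^*+1,\dots,k\}}\beta^{|A|}\omega_{A\cup\{j^*\}}(G)\le Z/\beta.\tag{3}$$
When $o$ consists of the first $\ell$ target instances, let
$$P_\ell=\min_{c\in K}\pi(c(o)).$$
This is finite and does not depend on the order of $o$. If $c$ is a minimizer, then $c_t(o)\in c(o)\oplus\Delta(o)$.

**Lemma 4.** $\mathbb EP_\ell\le a_0/k+\delta$.

*Proof.* Since $Z_{k+1}(G_{k+1})=1$, telescoping gives
$$\sum_{j=1}^k\pi_j(y_j)=\log Z_1(\mathcal H)\le a_0+k\log(1+\delta)\le a_0+k\delta.$$
Given everything drawn before $p_j$, the tuples $o_j,\dots,o_k,o$ are i.i.d. with law $\mu_\ell$. Replacing $o_j$ by $o$ therefore preserves the law of $(o_1,\dots,o_k,y_1,\dots,y_{j-1})$. Since $K$ is fixed and $y_j\in K(o_j)$,
$$\mathbb EP_\ell=\frac1k\sum_j\mathbb E\min_{c\in K}\pi_j(c(o_j))\le\frac1k\,\mathbb E\sum_j\pi_j(y_j)\le\frac{a_0}k+\delta.\qquad\square$$

In both applications $a_0$ does not depend on $\ell$. By Markov's inequality, with probability at least $1-\delta/6$,
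$$\frac1\nu\sum_\ell P_\ell\le6+\frac{6a_0}{k\delta}.\tag{4}$$

### B.4 Noiseless targets

**Lemma 5.** *Let $(W_s)$ be nested subsets of $\{0,1\}^\ell$ with union $W$. The edges of $W$ can be oriented so that, for every $s$, each $z\in W_s$ has out-degree at most $\mathrm{vc}(W_s)$.*

*Proof.* Let $r(z)=\min\{\mathrm{vc}(W_s):z\in W_s\}$. By Hall's theorem, it suffices to show that each $V\subset W$ has at most $\sum_{z\in V}r(z)$ edges.

The set $V_i=\{z\in V:r(z)\le i\}$ has VC dimension at most $i$. Apply the same shifts to $V$ and all the $V_i$ until they are downward closed. The number of edges of the shifted $V$ equals the sum of the Hamming weights of its members. At least $|V_i|$ of those members have weight at most $i$. The sum is therefore at most $\sum_{i\ge0}(|V|-|V_i|)=\sum_{z\in V}r(z)$. □

An orientation defines a rule. If exactly one completion of the observed labels lies in $W$, predict according to it. If both do, predict according to the head of their edge. Otherwise predict 0. The loss on $z\in W$ is its out-degree.

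**Proof of part 2.** Let $\omega_A(G)$ count the joint patterns of $G$ on $(o_i)_{i\in A}$. Put $\lambda=\epsilon/32$. By Equation 1, this is a weight with
$$a_0=v\log(1/\lambda),\qquad a_1=\lambda\ell.$$
For $s\ge0$, let $L_s=\{y:\pi(y)\le s\}$ and $W_s=L_s\oplus\Delta(o)$.

Choose a maximal family $y^1,\dots,y^M\in L_s$ for which the sets $y^i\oplus\Delta(o)$ are pairwise disjoint. The classes $G[y^i]$ have disjoint sets of patterns on $o$. Hence $\sum_i\omega_A(G[y^i])\le\omega_{A\cup\{j^*\}}(G)$ for $A\subset\{j^*+1,\dots,k\}$. By Equation 3,
$$Me^{-s}Z\le\sum_iZ_{j^*+1}(G[y^i])\le Z/\beta.$$
By maximality, each member of $L_s$ lies in some $y^i\oplus\Delta^2(o)$. So $W_s$ is covered by at most $e^s/\beta$ translates of $(\Delta^2\oplus\Delta)(o)$. If it shatters $w$ coordinates, Equation 1 with parameter $1/20$ gives $2^w\le(e^s/\beta)\,20^{3u}e^{3w/20}$. Therefore
$$\mathrm{vc}(W_s)\le18u+2s+2\log(1/\beta).$$

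The target labels lie in $W_{P_\ell}$. For the rule given by Lemma 5,
$$R_\ell\le18u+2P_\ell+2\log(1/\delta)+2\lambda\ell.$$
Apply Lemma 3 with $\theta=1$ and output $\mathbf 1[f\ge1/2]$, whose risk is at most $2\epsilon_{d_t}(f)$. By Equation 4, with probability at least $1-\delta$ this risk is at most
$$16\lambda+O\left(\frac1\nu\left(u+\frac{v\log(1/\lambda)}{k\delta}+\log\frac1\delta\right)\right).$$
This is at most $\epsilon$ when $n=2\nu$ is a sufficiently large multiple of the expression in part 2. □

### B.5 Noisy targets

**Proof of part 3.** Fix $0<\gamma<1$, and let $\sigma_1,\dots,\sigma_k$ be independent and uniform on $\{\pm1\}^\ell$. For nonempty $G$, define
$$\phi_i(h)=\max_{g\in\Delta^2}\langle\sigma_i,(h\oplus g)(o_i)\rangle,\qquad\omega_A(G)=\mathbb E_\sigma\max_{h\in G}\exp\Big(\gamma\sum_{i\in A}\phi_i(h)\Big).$$

*Bounding the weight.* Consider the vectors $((h\oplus g_i)(o_i))_{i\in A}$ with $h\in\mathcal H$ and $g_i\in\Delta^2$. By Equation 1, they have at most $20^{v+2u|A|}e^{3s/20}$ patterns on $s$ coordinates. Their VC dimension is thus at most $6v+12u|A|$. For $Y=\max_{h\in\mathcal H}\sum_{i\in A}\phi_i(h)$, we get
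$$\gamma\,\mathbb EY\le\gamma C_0\sqrt{|A|\ell(6v+12u|A|)}\le\tfrac12\gamma^2|A|\ell+C_0^2(3v+6u|A|).$$
Changing one sign changes $Y$ by at most 2. The bounded differences inequality gives $\mathbb Ee^{\gamma(Y-\mathbb EY)}\le e^{\gamma^2|A|\ell/2}$. Hence $\omega$ is a weight with
$$a_0=3C_0^2v,\qquad a_1=\gamma^2\ell+6C_0^2u.$$

*Constructing the rule.* Write $\sigma=\sigma_{j^*}$. If $h\in G[y]$ and $g\in\Delta$, then $y\oplus g(o)\in(h\oplus\Delta^2)(o)$, so $\langle\sigma,y\oplus g(o)\rangle\le\phi_{j^*}(h)$. For $A\subset\{j^*+1,\dots,k\}$, it follows that
$$e^{\gamma\langle\sigma,y\oplus g(o)\rangle}\omega_A(G[y])\le\mathbb E_{(\sigma_i)_{i\in A}}\max_{h\in G}\exp\Big(\gamma\sum_{i\in A\cup\{j^*\}}\phi_i(h)\Big).$$
The right side does not depend on $y$ or $g$. Multiply by $\beta^{|A|}/Z$, sum over $A$, maximize over $y,g$, and average over $\sigma$. Equation 3 gives
$$\mathbb E_\sigma\max_{y,g}\exp\big(\gamma\langle\sigma,y\oplus g(o)\rangle-\pi(y)\big)\le1/\beta.\tag{5}$$

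With $\mathrm{Ham}$ denoting Hamming distance, let
$$\Phi(z)=\min_{y\in\{0,1\}^\ell,\ g\in\Delta}\left[\mathrm{Ham}(z,y\oplus g(o))+\frac{\pi(y)+\log(1/\beta)}\gamma\right].$$
This function is 1-Lipschitz in Hamming distance. Also $\mathrm{Ham}(z,z')=\sum_iz_i-\langle2z-1,z'\rangle$. Equation 5 and Jensen's inequality therefore give $\mathbb E\Phi\ge\ell/2$ for uniform $z$.

Let $\Phi_i(z_1,\dots,z_i)$ be the average of $\Phi$ over the remaining bits. Following Cover, predict
$$q_i=\tfrac12\big(1+\Phi_i(z_{<i},0)-\Phi_i(z_{<i},1)\big)\in[0,1].$$
For either value of $z_i$, we have $|q_i-z_i|=\frac12+\Phi_i(z_{\le i})-\Phi_{i-1}(z_{<i})$. The total loss is $\ell/2+\Phi(z)-\mathbb E\Phi\le\Phi(z)$. If $c_t$ makes $D_\ell$ errors on the first $\ell$ target examples, then
$$R_\ell\le D_\ell+\gamma\ell+\frac{P_\ell+6C_0^2u+\log(1/\delta)}\gamma.$$

*Bounding the risk.* Take
$$\nu=\left\lceil\frac1{\gamma^2}\left(u+\frac v{k\delta}+\log\frac1\delta\right)\right\rceil.$$
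Given the target task, $\nu^{-1}\sum_\ell D_\ell/\ell$ is a weighted average of independent Bernoulli variables of mean $\epsilon_{d_t}(c_t)$, with all weights at most $1/\nu$. By Hoeffding's inequality, it is at most $\epsilon_{d_t}(c_t)+O(\gamma)$ with probability $1-\delta/6$. Combine this with Equation 4 and Lemma 3 for $\theta=\gamma$. With probability at least $1-5\delta/6$,
$$\epsilon_{d_t}(f)\le\epsilon_{d_t}(c_t)+O(\gamma).$$

The classifiers $\mathbf 1[f>\tau]$, for $\tau\in[0,1]$, form a class of VC dimension at most one. Their average risk over uniform $\tau$ is $\epsilon_{d_t}(f)$. ERM over this class, on $\nu$ fresh examples, loses a further $O(\gamma)$ with probability $1-\delta/6$. Choose $\gamma$ to be a small constant multiple of $\epsilon$, and take $n=3\nu$. □

## C Proof of Theorem 2

**The formula for $n_\infty$.** The lower bound of Appendix A still applies. For the upper bound, fix $c_0\in K$, an integer $\nu$, and $\eta>0$. Let $m=2\nu$.

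Take one instance from each of the first $k_1$ sources. Let $F\subset\mathcal H$ contain one representative of each pattern on these instances, chosen without using labels, and let $f_0$ represent $c_0$. By the consistency fact, a sufficiently large $k_1$ gives $\mathbb E\,\mu_1(f_0\ne c_0)\le\eta$.

The *type* of an $\ell$-tuple $o$ is the pair $((f(o))_{f\in F},\Delta(o))$. For $\ell\le2\nu$, the number of types is at most some $T$ depending only on $k_1$ and $\nu$. Given $o$, let $i$ be the first of $k_2$ further sources for which $o_i$ has the same type. Use the rule of Lemma 5 for the single set
$$W=y_i\oplus\Delta^2(o),$$
whose VC dimension is at most $10u$. If there is no such $i$, predict arbitrarily.

Condition on $F$, and let $o\sim\mu_\ell$ be independent of the sources. The probability that no $i$ exists is $\sum_\tau\mu_\ell(\tau)(1-\mu_\ell(\tau))^{k_2}\le T/k_2$, where $\tau$ ranges over types. Conditioning on the type also shows that $\mathbb P[i\text{ exists},\ o_i\in\cdot\,]\le\mu_\ell(\cdot)$. Hence, except with overall probability $T/k_2+2\ell\eta$,
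$$c_0(o)=f_0(o)=f_0(o_i)=c_0(o_i).$$
This event does not involve the selected concepts. When it holds,
$$c_t(o)\in c_0(o)\oplus\Delta(o)\subset y_i\oplus\Delta(o_i)\oplus\Delta(o)=W.$$

Take a union bound over $\ell\le2\nu$ and all reorderings of the first $\ell$ target instances. For small $\eta$ and large $k_2$, all $R_\ell$ are at most $10u$ with probability $1-\delta/2$. Lemma 3 with $\theta=1$, followed by rounding at $1/2$, gives risk $O((u+\log(1/\delta))/\nu)$.

**The example.** Let $\mathcal X=\{0,1,\dots,b^4\}$, and let the biases be the Hamming balls of radius $r$. Each marginal is uniform on a uniformly random $b$-subset of $\{1,\dots,b^4\}$. Call these subsets $T_1,\dots,T_k,T_t$.

Choose $c_t$ uniformly, and let $K$ be the ball around it. Obtain $c_i$ from $c_t$ by flipping the label of 0 and, if $|T_i\cap T_t|<r$, setting the labels on $T_i\cap T_t$ to zero. Then $c_i\in K\setminus\{c_t\}$. We have
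$$\mathbb P[|T_i\cap T_t|\ge r]\le\binom br b^{-3r}\le b^{-2r}.$$
With probability at least $1/2$, all $k$ intersections therefore have fewer than $r$ points. Given such subsets, the source data are independent of $c_t$ on $T_t$.

If $n\le b/2$, the conditional expected risk is then at least $1/4$. The risk exceeds $1/32$ with overall probability at least $\frac12(\frac14-\frac1{32})>\frac1{50}$. □
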